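\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ax}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}

\title{Sharp Margins for the Motion Consistency of $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data set with a known optimal clustering yields many further labeled test sets if its clusters can be shifted and rotated without changing the optimum. K{\l}opotek and K{\l}opotek showed that a globally optimal $k$-means partition into clusters of radius at most $R$ survives such motions, provided that all distances between cluster centers exceed their original values by $4R$.

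We determine how far this margin can be reduced. Suppose that the clusters are moved rigidly and each center distance $D$ becomes at least $\lambda D+cR$. We prove that optimality is preserved, for all $k$ and in all dimensions, if and only if $\lambda\ge1$ and
\[
c\ \ge\ \sup_{J\in\mathbb{N},\ J>\lambda^2}\ \sqrt{\tfrac{2}{J-1}}\,\Big(\sqrt J+\sqrt{J-\lambda^2}\Big).
\]
For $\lambda=1$ the exact constant is $2+\sqrt2$, for every $k\ge3$ and in every dimension at least two. For two clusters it is $2$. If the margin is created by dilating the set of centers, the best constant valid for all $k$ and all dimensions is $2\sqrt2$. For the broader class of clustering functions to which the original theorem was extended, we show that the constant $4$ cannot be lowered.
\end{abstract}

\section{Introduction}

Testing an implementation of $k$-means calls for data sets whose optimal partition is known. Such sets are expensive, because finding the optimum is NP-hard. One would therefore like to solve one instance and derive many others from it by transformations that provably keep the optimum.

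K{\l}opotek and K{\l}opotek \cite{KK22} argue that Kleinberg's consistency axiom \cite{Kleinberg} is too rigid for this purpose in a Euclidean space of fixed dimension. They replace its outer part with \emph{motion consistency}. Clusters move as rigid bodies, and points of different clusters may approach each other as long as the clusters keep a prescribed distance. Their proof that the new axiomatic system is satisfiable rests on the following fact. If the clusters have radius at most $R$, then a margin of $4R$ added to each center distance protects the global optimum (Theorem \ref{thm:old} below).

The size of the margin matters in two ways. It fixes the strength of the axiom, since a smaller margin admits more motions. It also limits the difficulty of the derived test sets. Once all centers are more than $4R$ apart, each distance inside a cluster is shorter than each distance between clusters, so thresholding recovers the partition. Below $4R$ the original argument, which compares distances pair by pair, breaks down. Two points of different clusters may then end up closer than they started.

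We find the smallest margin. We allow each center distance to be multiplied by a factor $\lambda$ as well as increased by $cR$, and we describe all pairs $(\lambda,c)$ that are safe for every $k$ and every dimension (Theorem \ref{thm:main}). In the purely additive case the answer is $(2+\sqrt2)R$, and three clusters in the plane show that nothing smaller works. As $\lambda$ grows, the worst configuration passes through regular simplices of all dimensions. The constant falls to $2\sqrt2$ at $\lambda=\sqrt2$, and no larger factor lowers it further.

We also settle the case of two clusters (Theorem \ref{thm:two}), the case of margins created by a dilation, uniformly in $k$ and the dimension (Theorem \ref{thm:dilation}), and the class $\mathcal F$ of clustering functions considered in \cite{KK22} (Theorem \ref{thm:classF}).

\section{Previous Work}\label{sec:prev}

Kleinberg \cite{Kleinberg} proved that no clustering function is at once rich, scale-invariant and consistent. Ackerman et al.\ \cite{ABL} divided consistency into an inner and an outer part. The global optimum of $k$-means has the second of these properties.

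\begin{ax}
A clustering function is \emph{outer-consistent} if its output is unaffected when distances between clusters grow and distances within clusters stay fixed.
\end{ax}

Motion consistency relaxes the requirement that every distance between clusters grows. It was introduced in \cite{KWK}, where local minima and some special cases were treated; see also \cite{KK23}. The general result on global minima is the work closest to ours. Let $\mathcal F$ be the class of clustering functions that optimize a quality which depends only on distances within clusters and does not get worse when they decrease.

\begin{theorem}[{\cite[Theorems 41 and 43]{KK22}}]\label{thm:old}
Let $\Gamma$ be optimal for $k$-means, or for another function in $\mathcal F$, and let each cluster lie within distance $R$ of its gravity center. If the clusters are moved rigidly so that each distance between gravity centers grows by at least $4R$, then $\Gamma$ remains optimal.
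\end{theorem}

In \cite{KK22} the margin is produced by dilating the set of centers, although the proof uses only the stated inequality. We will see that the two formulations have different optimal constants, and we treat both. We know of no earlier improvement of the constant $4$ and of no lower bound for it.

Another line of research certifies optimality from the separation of the given data alone. Gap conditions of this kind appear in \cite{Klopotek17,Klopotek24}. Dual certificates for convex relaxations were built by Nellore and Ward \cite{NW}, Awasthi et al.\ \cite{Awasthi} and Li et al.\ \cite{Li}. From these certificates, and from the Lagrangian method of \cite{JV}, we borrow the idea of charging a price for each cluster and dividing it among the data points (Lemma \ref{lem:budget}). We also use a weighted form of Blichfeldt's sphere packing inequality \cite{Blichfeldt} (Lemma \ref{lem:pack}).

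\section{Preliminaries}\label{sec:prelim}

A data set is a finite list of points in $\mathbb R^m$. Repetitions are allowed, but we assume at least $k\ge2$ distinct positions. For a set $C$ of data points with gravity center $\bmu(C)$, and for a partition $\Gamma$, put
\[
Q(C)=\sum_{\bx\in C}\|\bx-\bmu(C)\|^2,\qquad Q(\Gamma)=\sum_{C\in\Gamma}Q(C).
\]
A partition $\Gamma=\{C_1,\dots,C_k\}$ is \emph{optimal} if it minimizes $Q$ over all partitions into $k$ non-empty clusters. We write $N_i=|C_i|$, $\bmu_i=\bmu(C_i)$ and $D_{ij}=\|\bmu_i-\bmu_j\|$. By $R$ we denote any positive number such that each $C_i$ lies in the ball of radius $R$ around $\bmu_i$.

For disjoint non-empty sets $A,B$ we have the standard identity
\begin{equation}\label{eq:ward}
\Delta(A,B):=Q(A\cup B)-Q(A)-Q(B)=\frac{|A||B|}{|A|+|B|}\,\|\bmu(A)-\bmu(B)\|^2 .
\end{equation}

\begin{definition}
A \emph{split gain} of $\Gamma$ is a number $\Delta(A,C_i\setminus A)$ with $\emptyset\ne A\subsetneq C_i$. The \emph{merge cost} of $\Gamma$ is $\Lambda=\min_{i\ne j}\Delta(C_i,C_j)$.
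\end{definition}

By (\ref{eq:ward}), for all $i\ne j$,
\begin{equation}\label{eq:merge}
\Lambda/N_i+\Lambda/N_j\le D_{ij}^2 .
\end{equation}

\begin{definition}
A \emph{relocation} applies a separate isometry of $\mathbb R^m$ to each cluster. We denote the new gravity centers by $\bnu_i$ and their distances by $D'_{ij}$. For $\lambda>0$ and $c\ge0$, it is a \emph{$(\lambda,c)$-relocation} if
\[
D'_{ij}\ge\lambda D_{ij}+cR\qquad\text{for all }i\ne j .
\]
\end{definition}

\begin{ax}
For given $k$ and $m$, $k$-means is \emph{$(\lambda,c)$-motion-consistent} if every optimal partition remains optimal after every $(\lambda,c)$-relocation.
\end{ax}

Theorem \ref{thm:old} thus asserts $(1,4)$-motion-consistency. Only final positions enter the definition, so a positive result holds at each moment of a continuous motion that respects the margin. In our counterexamples the relocation is itself achieved by a continuous motion: the clusters are translated and then turned around their own centers.

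\section{Main results}\label{sec:main}

\subsection{What an Optimal Partition Retains under Motion}

A relocation destroys the mutual orientation of the clusters. So we first ask what optimality says about their shapes and center distances alone. The complete answer is one inequality.

\begin{theorem}\label{thm:split}
(a) If $\Gamma$ is optimal, then $\Lambda>0$ and no split gain exceeds $\Lambda$.

(b) Conversely, let $\Gamma$ be any partition with $\Lambda>0$ in which no split gain exceeds $\Lambda$. Then its clusters can be placed isometrically in a Euclidean space of sufficiently high dimension, with the same center distances, so that $\Gamma$ is optimal.
\end{theorem}
The proof is in Section \ref{sec:split}. Part (a) is the only consequence of optimality used in our positive results.

\subsection{Exact Margins for $k$-means}

For $\lambda\ge1$ and an integer $J>\lambda^2$ define
\begin{equation}\label{eq:c}
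c_J(\lambda)=\sqrt{\frac{2J}{J-1}}\left(1+\sqrt{1-\frac{\lambda^2}{J}}\right),\qquad
c(\lambda)=\sup_{J>\lambda^2}c_J(\lambda).
\end{equation}

\begin{theorem}\label{thm:main}
$k$-means is $(\lambda,c)$-motion-consistent for all $k$ and $m$ if and only if $\lambda\ge1$ and $c\ge c(\lambda)$. More precisely:

(a) If $\lambda\ge1$ and $c\ge c(\lambda)$, an optimal partition remains optimal after each $(\lambda,c)$-relocation. If $c>c(\lambda)$, it is then the only optimal partition.

(b) If $\lambda\ge1$, $J>\lambda^2$ and $c<c_J(\lambda)$, the property fails for each $k\ge J+1$ and each $m\ge\max(2,J-1)$. If $\lambda<1$, it fails for each $c$, each $k\ge3$ and each $m\ge2$.
\end{theorem}
Part (b) is proved in Section \ref{sec:lower} and part (a) in Section \ref{sec:upper}. The proofs also show that
\[
c(\lambda)=2+\sqrt{4-2\lambda^2}\quad\text{for }1\le\lambda^2\le\tfrac32,\qquad
c(\lambda)=2\sqrt2\quad\text{for }\lambda^2\ge2,
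\]
and that each $J\ge2$ attains the supremum at $\lambda^2=2-1/J$. Some values are listed in Table \ref{tab:values}. For $\lambda^2\le3/2$ the supremum is attained at $J=2$. Hence in this range, which includes $c(1)=2+\sqrt2$, the constant is exact for each single $k\ge3$ and $m\ge2$.

\begin{table}[ht]
\centering
\caption{The exact margin and the term of (\ref{eq:c}) that determines it}\label{tab:values}
\begin{tabular}{|l|c|c|c|c|c|}
\hline $\lambda^2$ & $1$ & $3/2$ & $5/3$ & $7/4$ & $\ge2$\\
\hline $c(\lambda)$ & $2+\sqrt2$ & $3$ & $5/\sqrt3$ & $7/\sqrt6$ & $2\sqrt2$\\
\hline $J$ & $2$ & $2$ & $3$ & $4$ & $\to\infty$\\
\hline
\end{tabular}
\end{table}

Two clusters need less room, and here we find the exact threshold at every distance.

\begin{theorem}\label{thm:two}
Let $k=2$ and $m\ge2$. An optimal partition remains optimal after each relocation with
\[
D'_{12}\ge R+\sqrt{D_{12}^2+R^2}.
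\]
If $D>0$ and $0<D'<R+\sqrt{D^2+R^2}$, then optimality is lost in examples with $D'_{12}=D'$ and $D_{12}$ arbitrarily close to $D$. Hence, for $\lambda\ge1$, $2$-means is $(\lambda,c)$-motion-consistent if and only if $c\ge2$.
\end{theorem}
The proof is in Section \ref{sec:two}.

\subsection{Dilations and the Class $\mathcal F$}

Let us now turn to the way in which the margin is produced in \cite{KK22}.

\begin{definition}
A relocation has \emph{dilation margin} $c$ if there is $\theta\ge1$ such that $D'_{ij}\ge\theta D_{ij}\ge D_{ij}+cR$ for all $i\ne j$.
\end{definition}

Such a relocation is a $(1,c)$-relocation in which remote pairs of clusters gain more than close ones.

\begin{theorem}\label{thm:dilation}
Relocations with dilation margin $c$ preserve optimality for $k$-means, for all $k$ and $m$, if and only if $c\ge2\sqrt2$.
\end{theorem}
Necessity is proved in Section \ref{sec:lower} and sufficiency in Section \ref{sec:upper}.

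These improvements do not extend to the whole class $\mathcal F$.

\begin{theorem}\label{thm:classF}
For each $c<4$ there are a function in $\mathcal F$ and a planar data set whose unique optimal partition into three clusters ceases to be optimal after a relocation with dilation margin $c$.
\end{theorem}
The proof is in Section \ref{sec:lower}.

To sum up, the best constant that can stand in place of $4$ in Theorem \ref{thm:old} is
\begin{itemize}
\item $2$ for $2$-means, in each dimension $m\ge2$;
\item $2\sqrt2$ for $k$-means with a dilation margin, over all $k$ and $m$;
\item $2+\sqrt2$ for $k$-means with an additive margin, for each $k\ge3$ and $m\ge2$;
\item $4$ for the class $\mathcal F$, with either kind of margin.
\end{itemize}

By rescaling, we assume $R=1$ in all proofs.

\section{Splitting and Merging Clusters - Proofs}\label{sec:split}

\begin{proof}[Proof of Theorem \ref{thm:split}(a)]
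Let $C_l=A\cup B$ be a split and let $i\ne j$. We show that $\Delta(A,B)\le\Delta(C_i,C_j)$. If $l\notin\{i,j\}$, splitting $C_l$ and merging $C_i$ with $C_j$ gives another partition into $k$ clusters, and the claim follows.

So let $l=i$. Put the origin at $\bmu_i$ and write $a=|A|$, $b=|B|$ and $\bs=\sum_{\bx\in A}\bx=-\sum_{\bx\in B}\bx$. Then $\Delta(A,B)=\|\bs\|^2N_i/(ab)$. After exchanging $A$ and $B$ if necessary, $\langle\bs,\bmu_j\rangle\ge0$. Moving $A$ to $C_j$ cannot lower $Q$, so $\Delta(A,B)\le\Delta(A,C_j)$. Hence
\[
\|\bs\|^2\Big(\frac1a+\frac1b\Big)\le\frac{aN_j}{a+N_j}\Big\|\frac{\bs}{a}-\bmu_j\Big\|^2
\le\frac{aN_j}{a+N_j}\Big(\frac{\|\bs\|^2}{a^2}+D_{ij}^2\Big).
\]
Collecting the terms with $\|\bs\|^2$ and multiplying by $a+N_j$ gives $\|\bs\|^2(N_i+N_j)/b\le aN_jD_{ij}^2$. This is the inequality $\Delta(A,B)\le\Delta(C_i,C_j)$.

If $\Lambda$ were $0$, all split gains would vanish. Each cluster would occupy one position and two of these would coincide. This is excluded, as there are at least $k$ distinct positions.
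\end{proof}

The next two lemmas are used both for part (b) and for Theorem \ref{thm:main}.

\begin{lemma}\label{lem:pack}
Let $b_1,\dots,b_J>0$ and $\|\bq_i-\bq_j\|^2\ge b_i+b_j$ for $i\ne j$. Then, for every point $\bz$,
\[
\sum_{i=1}^J\Big(1-\frac{\|\bz-\bq_i\|^2}{b_i}\Big)\le1 .
\]
\end{lemma}
\begin{proof}
Put $\omega_i=1/b_i$ and $\Omega=\sum_i\omega_i$. The sum $\sum_i\omega_i\|\bz-\bq_i\|^2$ is smallest at the weighted mean of the $\bq_i$, so
\[
\Omega\sum_i\omega_i\|\bz-\bq_i\|^2\ge\sum_{i<j}\omega_i\omega_j\|\bq_i-\bq_j\|^2\ge\sum_{i<j}(\omega_i+\omega_j)=(J-1)\Omega .\qedhere
\]
\end{proof}

Let the clusters of $\Gamma$ be placed with centers $\bnu_i$. Fix a \emph{price} $P>0$ and put $\sigma_i=\sqrt{P/N_i}$. Let $K$ be a non-empty set of data points, with gravity center $\bz$. For each $i$ with $K\cap C_i\ne\emptyset$ put
\[
n_i=|K\cap C_i|,\qquad \ba_i=\bmu(K\cap C_i),\qquad r_i=\|\ba_i-\bnu_i\|,
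\]
\begin{equation}\label{eq:g}
g_i=\frac{n_i}{P}\big(\sigma_i^2+r_i^2-\|\bz-\ba_i\|^2\big).
\end{equation}
We call the index $i$ \emph{active} if $g_i>0$.

\begin{lemma}\label{lem:budget}
If for every $K$ the sum of $g_i$ over the active indices is at most $1$, then $\Gamma$ is optimal.
\end{lemma}
\begin{proof}
We have $Pg_i=\sum_{\bx\in K\cap C_i}(\sigma_i^2+\|\bx-\bnu_i\|^2-\|\bx-\bz\|^2)$. Sum this over $i$ and over the $k$ clusters $K$ of a competing partition $\Gamma^*$. The result is $kP+Q(\Gamma)-Q(\Gamma^*)$, and by assumption it is at most $kP$.
\end{proof}

If $n_i<N_i$, the gain of splitting $K\cap C_i$ off $C_i$ equals $n_iN_ir_i^2/(N_i-n_i)$. If $n_i=N_i$, then $r_i=0$. So, whenever no split gain exceeds $\Lambda$,
\begin{equation}\label{eq:splitbound}
n_i\,(r_i^2+\Lambda/N_i)\le\Lambda .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:split}(b)]
Take mutually orthogonal copies $E_0,\dots,E_k$ of $\mathbb R^m$. Place the centers $\bnu_i$ in $E_0$ at distances $D_{ij}$, and place $C_i$ in $\bnu_i+E_i$. Let $P=\Lambda$ and, for a given $K$, let $b_i=\sigma_i^2+r_i^2$. By (\ref{eq:merge}),
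\[
\|\ba_i-\ba_j\|^2=D_{ij}^2+r_i^2+r_j^2\ge b_i+b_j .
\]
By (\ref{eq:splitbound}), each active index has $g_i\le1-\|\bz-\ba_i\|^2/b_i$. Lemmas \ref{lem:pack} and \ref{lem:budget} finish the proof.
\end{proof}

\section{Insufficient Margins - Proofs}\label{sec:lower}

In our examples a cluster consists of a heavy \emph{anchor} and a light \emph{satellite}. Initially the satellites point away from each other. After the motion they point at each other, and it pays to unite them. The cluster needed for this is freed by absorbing a remote outlier.

We treat a general cost $Q_\ell(C)=\min_{\bz}\sum_{\bx\in C}\ell(\|\bx-\bz\|)$, where $\ell$ is continuous, non-decreasing and zero exactly at $0$. For $\ell(d)=d^2$ this is $Q$.

\begin{lemma}\label{lem:anchor}
Let the data consist of $M$ copies of each of $J$ distinct points $\bq_1,\dots,\bq_J$ and of a fixed list $Y$. Suppose that
\[
\Phi(\bz)=\sum_{\by\in Y}\ell\big(\operatorname{dist}(\by,\{\bq_1,\dots,\bq_J,\bz\})\big)
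\]
has a unique minimizer $\bz^*$, that $\bz^*\in Y\setminus\{\bq_1,\dots,\bq_J\}$, and that each $\by\in Y$ has a unique cheapest center among $\bq_1,\dots,\bq_J,\bz^*$. Then, for large $M$, assigning each point to its cheapest center gives the only $Q_\ell$-optimal partition into $J+1$ clusters. Its cost tends to $\Phi(\bz^*)$.
\end{lemma}
\begin{proof}
For each $M$ take an optimal partition, with minimizing centers chosen in the convex hull of the data. This hull is compact and does not depend on $M$. The optimal cost is at most $\Phi(\bz^*)$, so as $M\to\infty$ each $\bq_i$ is approached by a center. Every limit point $\bz$ of the remaining center has $\Phi(\bz)\le\Phi(\bz^*)$, and therefore equals $\bz^*$. So for large $M$ each data point has a unique cheapest center, and these choices form the stated partition. Any other assignment to the same centers costs more. The limit of the cost follows by continuity.
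\end{proof}

\paragraph{The data set.}
Fix $J\ge2$, $0<\epsilon<1$ and an integer $w\ge1$. Let $\be_1,\dots,\be_J$ be unit vectors forming a regular simplex centered at the origin. They fit in dimension $J-1$, and their mutual distance is $\delta_J=\sqrt{2J/(J-1)}\in(\sqrt2,2]$. For $i\le J$, the cluster $C_i$ consists of $M$ copies of $\epsilon\be_i$ (the anchor) and $w$ copies of $\be_i$ (the satellite). The last cluster is the single point $\bu=L\be_1$, where $L=2+\sqrt w$.

This partition $\Gamma$ is the unique $k$-means optimum for large $M$. Indeed, $\Phi(\bu)=Jw(1-\epsilon)^2$. Let $\bz\ne\bu$ and let $I=\{i:\|\bz-\be_i\|<1-\epsilon\}$. If $I$ is empty, then $\Phi(\bz)>\Phi(\bu)$. Otherwise $\|\bz\|<2$, so $\bu$ costs more than $(L-2)^2=w$. The satellites save at most $w\sum_{i\in I}(1-\|\bz-\be_i\|^2)\le w$, by Lemma \ref{lem:pack}. So again $\Phi(\bz)>\Phi(\bu)$, and Lemma \ref{lem:anchor} applies.

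We have $\bmu_i=\eta\be_i$ for $i\le J$, where $\epsilon<\eta<1$ and $\eta\to\epsilon$ as $M\to\infty$. In particular $R=1$ is a valid radius.

\paragraph{The motion.}
Let $t\ge1$. Slide $C_i$ outwards until its center is $t\be_i$, and move $\bu$ to $L'\be_1$. Then give each $C_i$ a half-turn around its center, in a plane parallel to $\be_i$. Its satellite arrives at $(t-1+\eta)\be_i$ and its anchor at $(t+\eta-\epsilon)\be_i$.

Let $\Gamma^*$ consist of one cluster containing all satellites and of the $J$ anchors, with $\bu$ added to the first anchor. As $M\to\infty$,
\begin{equation}\label{eq:limits}
Q(\Gamma)\to Jw(1-\epsilon)^2,\qquad Q(\Gamma^*)\to Jw(t-1+\epsilon)^2+(L'-t)^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $c<c_J(\lambda)$. By (\ref{eq:c}) there is $t\ge1$ with $\delta_Jt>c$ and $J(t-1)^2+\lambda^2<J$. Choose $\epsilon$ so small that
\[
\delta_Jt>\lambda\delta_J\epsilon+c,\qquad J(t-1+\epsilon)^2+\lambda^2<J(1-\epsilon)^2 .
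\]
Put $L'=\lambda(L+1)+c+t$. The distance from $\bu$ to any other center was at most $L+1$ and is now at least $L'-t$. So for large $M$ the motion is a $(\lambda,c)$-relocation. Moreover $(L'-t)^2/w\to\lambda^2$ as $w\to\infty$. Taking first $w$ and then $M$ large, we get $Q(\Gamma^*)<Q(\Gamma)$ from (\ref{eq:limits}).

For $\lambda<1$ take $J=2$, $\epsilon<1-\lambda$, $t=1+c$ and $L'$ as above. This is a $(\lambda,c)$-relocation. Make the satellite of $C_1$ a cluster of its own, add $\bu$ to the anchor of $C_1$, and keep $C_2$. As $M\to\infty$ the cost tends to $w(1-\epsilon)^2+(L'-t)^2$, which is below $2w(1-\epsilon)^2$ for large $w$.

For larger $k$, add sufficiently remote one-point clusters to both partitions, and move them far enough away in the relocation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dilation}, necessity]
Let $c<2\sqrt2$. Choose $t\in(1,2)$ and $\epsilon$ with $\sqrt2(t-\epsilon)>c$ and $t-1+\epsilon<1-\epsilon$. Take $w=1$, so that $L=3$. Put $\theta=t/\eta$ and $L'=3\theta\le3t/\epsilon$. Then all centers are dilated by the factor $\theta$. The smallest center distance grows by $\delta_J(t-\eta)$, which exceeds $c$ for large $M$. The term $(L'-t)^2$ in (\ref{eq:limits}) is bounded independently of $J$. Taking first $J$ and then $M$ large gives $Q(\Gamma^*)<Q(\Gamma)$.
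\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classF}]
Kirszbraun's theorem \cite{Kirszbraun} states that a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to a $1$-Lipschitz map on the whole space. Applying the extension to a minimizing center shows that $Q_\ell(C)$ depends only on the distances in $C$ and does not grow when they decrease. So minimizing $\sum_CQ_\ell(C)$ defines a function in $\mathcal F$.

Choose $t\in(1,2)$ with $2t>c$, then $p\ge1$ with $(t-1)^p<1/2$, and then $\epsilon$ with
\[
2(t-\epsilon)>c,\qquad 2(t-1+\epsilon)^p+1<2(1-\epsilon)^p .
\]
Let $\ell(d)=\min(d^p,1)$ and take the data set above with $J=2$, $w=1$. A point $\bz$ can lower the cost of at most one satellite, by at most $(1-\epsilon)^p<1$. If it does so, $\bu$ costs $1$. So Lemma \ref{lem:anchor} applies with $\bz^*=\bu$. For large $M$ the partition $\Gamma$ is the unique optimum, and its cost tends to $2(1-\epsilon)^p$.

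Perform the motion with $\theta=t/\eta$ and $L'=3\theta$. It has dilation margin $2(t-\eta)$, and $\Gamma^*$ costs at most $2(t-1+\eta)^p+1$. For large $M$ the margin exceeds $c$ and $\Gamma^*$ is cheaper than $\Gamma$.
\end{proof}

\section{Sufficient Margins - Proofs}\label{sec:upper}

Let $\Gamma$ be optimal before the relocation, with merge cost $\Lambda$. Write $\xi=\lambda^2$ and assume for now that $1\le\xi\le2$. We apply Lemma \ref{lem:budget} to the relocated data with the price $P=\xi\Lambda$. By (\ref{eq:merge}) and the triangle inequality in the plane, for any $b\ge0$,
\begin{equation}\label{eq:mink}
\sqrt2\,b+\lambda D_{ij}\ \ge\ \sqrt2\,b+\sqrt{\sigma_i^2+\sigma_j^2}\ \ge\ \sqrt{(b+\sigma_i)^2+(b+\sigma_j)^2}.
\end{equation}
Fix a set $K$ with gravity center $\bz$, and put $t_i=\|\bz-\bnu_i\|$. From now on all indices are active. We have to show that $\sum_ig_i\le1$.

\subsection{The Contribution of One Cluster}

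We drop the index $i$. Split gains are unchanged by the relocation, so Theorem \ref{thm:split}(a) and (\ref{eq:splitbound}) give $n(\sigma^2+\xi r^2)\le P$. The vectors $\bx-\bnu$, $\bx\in C$, have length at most $1$ and sum to zero. Hence $r\le1$ and $nr\le N-n$, and the latter means $n\sigma^2(1+r)\le P$. Since $\|\bz-\ba\|\ge|t-r|$, formula (\ref{eq:g}) yields
\begin{equation}\label{eq:gA}
0<g\le\frac{\sigma^2+2rt-t^2}{\sigma^2+\xi r^2}
\end{equation}
and
\begin{equation}\label{eq:gB}
g\le\frac{\sigma^2+2rt-t^2}{\sigma^2(1+r)}\le\max\Big\{1-\frac{t^2}{\sigma^2},\ \frac{\sigma^2+2t-t^2}{2\sigma^2}\Big\}.
\end{equation}
The last step holds because the middle expression is monotone in $r\in[0,1]$. By (\ref{eq:gA}) we have $g\le1$. With $\kappa=\sqrt{1-g}$, the same inequality gives
\begin{equation}\label{eq:kappa}
(\xi-1)r^2+(t-r)^2\le\kappa^2(\sigma^2+\xi r^2),\qquad t<1+\sqrt{1+\sigma^2}.
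\end{equation}

Define two constants:
\[
(s,h)=\begin{cases}
\Big(1-\dfrac{\sqrt2\,(\xi-1)}{\sqrt{2-\xi}},\ \dfrac{\xi}{\sqrt{2-\xi}}\Big)&\text{if }1\le\xi\le3/2,\\[3mm]
\Big(0,\ \dfrac{\xi}{\sqrt{\xi-1}}\Big)&\text{if }3/2\le\xi\le2.
\end{cases}
\]
Put $H=h/\lambda$. In both ranges
\[
0\le s\le1,\qquad 1\le H\le\sqrt3,\qquad H^2=1+\frac{(1-s)^2}{\xi-1},
\]
where the fraction is read as $0$ for $\xi=1$. In the first range $2s+\sqrt2h=2+\sqrt{4-2\xi}\ge3$, and in the second $h\ge2$. So always $s+h/\sqrt2\ge\sqrt2$.

\begin{lemma}\label{lem:one}
For each active index:
\begin{enumerate}
\item[(a)] $t\le s+\kappa h\sqrt{r^2+\sigma^2/\xi}$;
\item[(b)] if $\sigma^2\ge3$, then $t\le s'+\kappa(h'+\sigma)$ for all $s',h'\ge0$ with $s'+h'/\sqrt2\ge\sqrt2$;
\item[(c)] $t\le s+\kappa(h+\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the Cauchy--Schwarz inequality and (\ref{eq:kappa}),
\[
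t-s\le(1-s)r+(t-r)\le H\sqrt{(\xi-1)r^2+(t-r)^2}\le H\kappa\sqrt{\sigma^2+\xi r^2}.
\]

(b) If the first term attains the maximum in (\ref{eq:gB}), then $t\le\kappa\sigma$ and we are done. Otherwise $g\le(\sigma^2+1)/(2\sigma^2)\le2/3$, so $\kappa\ge1/\sqrt3$, and
\[
(t-1)^2\le\kappa^2\sigma^2+1-g\sigma^2 .
\]
If $g\ge1/2$, this gives $t\le1+\kappa\sigma$, and $s'+\kappa h'\ge s'+h'/2\ge1$. If $g<1/2$, we use $\kappa\sigma\ge1$ to get $t\le1+\sqrt{\kappa^2\sigma^2+1}\le\sqrt2+\kappa\sigma$. In this case $s'+\kappa h'\ge s'+h'/\sqrt2\ge\sqrt2$.

(c) For $\sigma^2\ge3$ use (b). For $\sigma^2\le3$ we have $(H^2-1)\sigma\le\sqrt3(H^2-1)\le2H\le2h$. Hence $h^2+H^2\sigma^2\le(h+\sigma)^2$, and (a) applies.
\end{proof}

\subsection{Adding up the Contributions}

\begin{lemma}\label{lem:rules}
For $1\le\xi\le2$, each of the following conditions keeps $\Gamma$ optimal:
\begin{enumerate}
\item[(a)] $D'_{ij}\ge2s+\sqrt2h+\lambda D_{ij}$ for all $i\ne j$;
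\item[(b)] $D'_{ij}\ge2s+h\sqrt{D_{ij}^2+2}$ for all $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bq_i$ be the point nearest to $\bz$ in the ball of radius $s$ around $\bnu_i$. Then $\|\bz-\bq_i\|=\max(t_i-s,0)$ and $\|\bq_i-\bq_j\|\ge D'_{ij}-2s$. Put $b_i=(h+\sigma_i)^2$ in case (a) and $b_i=h^2(1+\sigma_i^2/\xi)$ in case (b). By (\ref{eq:mink}) and (\ref{eq:merge}) respectively, $\|\bq_i-\bq_j\|^2\ge b_i+b_j$. Lemma \ref{lem:one} gives $\|\bz-\bq_i\|^2\le\kappa_i^2b_i$, that is $g_i\le1-\|\bz-\bq_i\|^2/b_i$. Lemma \ref{lem:pack} now shows that $\sum_ig_i\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dilation}, sufficiency]
By Lemma \ref{lem:rules}(b) with $\xi=1$ and $\xi=2$, it suffices that $D'_{ij}\ge\varphi(D_{ij})$ for all pairs, where $\varphi$ is one of
\[
\varphi_1(D)=2+\sqrt{D^2+2},\qquad\varphi_2(D)=2\sqrt{D^2+2}.
\]
Let $D=\min_{i\ne j}D_{ij}$, so that $\theta D\ge D+2\sqrt2$. If $D\le\sqrt2$, then $\varphi_2(D)\le D+2\sqrt2$. If $D\ge\sqrt2$, then $\varphi_1(D)\le D+4-\sqrt2<D+2\sqrt2$. So $\theta\ge\varphi(D)/D$ for one of the two functions. This quotient decreases in $D$, hence $\theta D_{ij}\ge\varphi(D_{ij})$ for all pairs.
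\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For $\xi\le2$, Lemma \ref{lem:rules}(a) and Theorem \ref{thm:main}(b) imply $c(\lambda)\le2s+\sqrt2h$. For $\xi\le3/2$ the right side equals $c_2(\lambda)$. For $\xi=2-1/J$ it equals $\sqrt2(2J-1)/\sqrt{J(J-1)}=c_J(\lambda)$. For $\xi=2$ it equals $2\sqrt2=\lim_Jc_J(\lambda)$. In these cases the margin $c(\lambda)$ is therefore sufficient.

For $\xi>2$ a $(\lambda,2\sqrt2)$-relocation is also a $(\sqrt2,2\sqrt2)$-relocation. So $2\sqrt2$ is sufficient, and $c(\lambda)=2\sqrt2$ follows in the same way.

It remains to treat $3/2<\xi<2$. Here $s=0$, and the bound $\sqrt2h$ may be slightly too large, because it ignores that the number of active clusters is an integer. Put $\gamma=c(\lambda)/\sqrt2$ and assume $D'_{ij}\ge\sqrt2\gamma+\lambda D_{ij}$. Both $\gamma$ and $h$ are non-increasing in $\xi$ on this interval, and both equal $5/\sqrt6$ at $\xi=5/3$. Hence
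\begin{equation}\label{eq:gamma}
2\le\gamma\le h\le\frac3{\sqrt2},\qquad h-\gamma\le\max\Big\{\frac3{\sqrt2}-\frac5{\sqrt6},\ \frac5{\sqrt6}-2\Big\}<0.1 .
\end{equation}
Let $y_i=1-t_i^2/(\gamma+\sigma_i)^2$. By (\ref{eq:kappa}), $y_i>0$. By (\ref{eq:mink}) and Lemma \ref{lem:pack}, $\sum_iy_i\le1$. If $g_i\le y_i$ for all $i$, we are done. So suppose that this fails for the index $1$, that is
\begin{equation}\label{eq:bad}
t_1>\kappa_1(\gamma+\sigma_1).
\end{equation}

\emph{Step 1: $\sigma_1<1/8$.} Lemma \ref{lem:one}(b) with $s'=0$, $h'=\gamma$ shows that $\sigma_1<\sqrt3$. By (\ref{eq:gamma}), the convex function $h\sqrt{1+2\sigma^2/3}-\gamma-\sigma$ is at most $0.1+h/192-1/8<0$ at $\sigma=1/8$, and at most $\sqrt3(3/\sqrt2-1)-2<0$ at $\sigma=\sqrt3$. So it is negative in between. For $\sigma_1$ in that interval, Lemma \ref{lem:one}(a) would contradict (\ref{eq:bad}).

\emph{Step 2: $t_i\ge\sigma_i+0.82$ for every active $i$.} For $i\ne1$, (\ref{eq:mink}) and (\ref{eq:kappa}) give
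\[
t_i\ge D'_{1i}-t_1\ge2\sqrt2+\sigma_i-1-\sqrt{65/64}>\sigma_i+0.82 .
\]
For $i=1$, (\ref{eq:bad}) and Lemma \ref{lem:one}(a) give $r_1^2+\sigma_1^2/\xi>4/h^2\ge8/9$. As $\sigma_1^2/\xi<1/96$, we have $r_1^2\ge\frac34(r_1^2+\sigma_1^2/\xi)$. Then (\ref{eq:kappa}) gives $\kappa_1^2\ge\frac34\cdot\frac{\xi-1}{\xi}\ge\frac14$. So $t_1>2\kappa_1\ge1>\sigma_1+0.82$.

In the next two steps we drop the index and write $p=\xi g$.

\emph{Step 3: if $\sigma\le2$, then for every $\tau\ge\sqrt2$}
\begin{equation}\label{eq:tangent}
p\le\tau-(1-1/\tau)\,\gamma^2(1-y).
\end{equation}
Let $a=0.47$ and $T=t/(1+a\sigma)$. Since $a<1/\gamma$, we have $\gamma^2(1-y)\le T^2$. So it suffices to prove $p\le\tau-(1-1/\tau)T^2$. By (\ref{eq:gA}) and $\xi<2$,
\begin{equation}\label{eq:p}
p\le\frac{\sigma^2+2rt-t^2}{\sigma^2/2+r^2}=1-\frac{(t-r)^2-\sigma^2/2}{\sigma^2/2+r^2}.
\end{equation}

Let first $\sigma\le1$. Using $2rt\le\tau r^2+t^2/\tau$ and $1-\tau/2\le1-1/\tau$, and then $t>\sigma$ and $r\le1$, we get
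\[
p\le\tau-\Big(1-\frac1\tau\Big)\frac{t^2-\sigma^2}{\sigma^2/2+r^2}\le\tau-\Big(1-\frac1\tau\Big)\frac{t^2-\sigma^2}{1+\sigma^2/2}.
\]
The last fraction is at least $T^2$ exactly when $t^2\big(2a-(\frac12-a^2)\sigma\big)\ge\sigma(1+a\sigma)^2$. This holds by Step 2, because on $[0,1]$
\begin{align*}
&(\sigma+0.82)^2(0.94-0.2791\sigma)-\sigma(1+0.47\sigma)^2\\
&\qquad\ge0.63+0.35\sigma-0.46\sigma^2-0.5\sigma^3\ \ge\ 0.63-0.61\sigma\ >\ 0 .
\end{align*}

Let now $1\le\sigma\le2$. By Step 2, $t-r\ge t-1\ge0.82\sigma$. Define $u>0$ by
\[
u^2=\frac{(t-1)^2-\sigma^2/2}{1+\sigma^2/2}\ge\frac{0.82^2-0.5}{1.5}>\frac19 .
\]
Then $p\le1-u^2$ by (\ref{eq:p}), and $(t-1)^2=u^2+\sigma^2(1+u^2)/2$. As $2\sigma\ge\sigma^2$ and $u>1/3$,
\begin{align*}
\big(u+a\sigma(1+u)\big)^2-(t-1)^2&\ge\sigma^2\Big(au(1+u)+a^2(1+u)^2-\frac{1+u^2}2\Big)\\
&=\sigma^2\,(0.1909u^2+0.9118u-0.2791)>0 .
\end{align*}
Hence $t\le(1+u)(1+a\sigma)$, that is $T\le1+u$. Also $T\ge1$ by Step 2. Therefore
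\[
p\le1-(T-1)^2=2T-T^2\le\tau-(1-1/\tau)T^2 .
\]

\emph{Step 4: if $\sigma>2$, then $p\le y$.} As $t>\sigma$, the first term of the maximum in (\ref{eq:gB}) is negative. Thus
\[
p\le2g\le\frac{\sigma^2+2t-t^2}{\sigma^2}\le1-\frac{t^2}{(\sigma+2)^2}\le y .
\]
The third inequality is equivalent to $t\ge(\sigma+2)^2/(2\sigma+2)$. The right side is at most $\sigma+2/3$ for $\sigma\ge2$, so this follows from Step 2.

\emph{Step 5: summation.} Let $J$ be the number of active indices with $\sigma_i\le2$. By Step 1, $J\ge1$. Put $\tau=\xi$ if $J=1$, and $\tau=\gamma\sqrt{1-1/J}$ otherwise. Then $\tau\ge\sqrt2$, and $\vartheta:=(1-1/\tau)\gamma^2\ge4-2\sqrt2>1$. Steps 3 and 4 give
\[
\xi\sum_ig_i\le J(\tau-\vartheta)+\vartheta\sum_iy_i\le J\tau-(J-1)\vartheta .
\]
For $J=1$ the right side is $\xi$. For $J\ge2$ we have $(J-1)\gamma^2=J\tau^2$, so the right side equals $J\big(1-(\tau-1)^2\big)$. Now $J>\xi$, and the inequality $\sqrt2\gamma\ge c_J(\lambda)$ says that $\tau\ge1+\sqrt{1-\xi/J}$. So the right side is again at most $\xi$. Thus $\sum_ig_i\le1$, and $\Gamma$ is optimal.

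\emph{Uniqueness.} We use a convexity argument like the one in the proof of centric consistency in \cite{KK22}. Let $\lambda\ge1$ and $c>c(\lambda)$, and let $\Gamma^*\ne\Gamma$ have $k$ clusters. Translate the relocated clusters so that their centers are $\zeta\bnu_i$, and let $f(\zeta)=Q(\Gamma^*)-Q(\Gamma)$. Some cluster of $\Gamma^*$ meets two clusters of $\Gamma$, so $f$ is a strictly convex quadratic function. At $\zeta=0$ all centers coincide and $Q(\Gamma)$ is the cost of the whole data set taken as one cluster, so $f(0)\le0$. For $\zeta$ slightly below $1$ we still have a $(\lambda,c(\lambda))$-relocation, so $f(\zeta)\ge0$. Hence $f(1)>0$.
\end{proof}

\section{The Case of Two Clusters - Proofs}\label{sec:two}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\emph{Sufficiency.} Write $D=D_{12}$, $D'=D'_{12}$, $N=N_1+N_2$ and $W=N_1N_2/N$, so that $\Lambda=WD^2$. The assumption gives $D'\ge1$ and $D^2+2D'\le D'^2$.

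Let a competing partition consist of a set $K$ and its complement. Let $K$ contain a fraction $\alpha$ of $C_1$ and a fraction $\beta$ of $C_2$. Passing to the complement if necessary, assume $\delta=\alpha-\beta\ge0$. Put
\[
v_1=N_1\alpha(1-\alpha),\quad v_2=N_2\beta(1-\beta),\quad V=v_1+v_2,\quad
s_i=\Big\|\sum_{\bx\in K\cap C_i}(\bx-\bnu_i)\Big\| .
\]
Place the origin at the gravity center of all relocated data. Then $\|\sum_{\bx\in K}\bx\|\le s_1+s_2+W\delta D'$, and $|K|(N-|K|)/N=V+W\delta^2$. By (\ref{eq:ward}), the competing partition lowers the cost of the undivided data set by at most $(s_1+s_2+W\delta D')^2/(V+W\delta^2)$, while $\Gamma$ lowers it by $WD'^2$. So it suffices to prove
\begin{equation}\label{eq:two}
(s_1+s_2)^2+2W\delta D'(s_1+s_2)\le WD'^2V .
\end{equation}

Theorem \ref{thm:split}(a) gives $s_i^2\le WD^2v_i$. The radius bound gives $s_1\le N_1(1-\alpha)$ and $s_2\le N_2\beta$. Hence $v_1\ge\alpha s_1$, $v_2\ge(1-\beta)s_2$ and
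\[
V-\delta(s_1+s_2)\ge\beta s_1+(1-\alpha)s_2\ge s_1s_2\Big(\frac1{N_2}+\frac1{N_1}\Big)=\frac{s_1s_2}{W}.
\]
The left side of (\ref{eq:two}) is therefore at most
\[
WD^2V+2s_1s_2+2D'(WV-s_1s_2)\le W(D^2+2D')V\le WD'^2V .
\]

\emph{Necessity.} Let $0<D'<1+\sqrt{D^2+1}$. Choose positive integers $v,w$ with $(D'-1)^2-1<w/v<D^2$, and a unit vector $\be$. Let $C_1$ consist of $M$ copies of $\mathbf 0$ and $w$ copies of $-\be$. Let $C_2$ consist of $v$ copies of $D\be$. In the function $\Phi$ of Lemma \ref{lem:anchor}, no point $\bz$ lowers the costs of both $-\be$ and $D\be$. The best savings are $w$ and $vD^2>w$. So $\{C_1,C_2\}$ is the unique optimum for large $M$. Its cost tends to $w$, and $D_{12}\to D$.

Give $C_1$ a half-turn and put $C_2$ at $\bmu_1+D'\be$. Joining the $w$ light points of $C_1$ to $C_2$ now yields a cost tending to $\frac{vw}{v+w}(D'-1)^2<w$.

Finally, $1+\sqrt{D^2+1}\le D+2$, so $c=2$ suffices for every $\lambda\ge1$. For $c<2$, take the example with $D'=2$ and $D$ so small that $\lambda D+c<2$.
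\end{proof}

\section{Discussion}

The positive results use only the cardinalities, radii and split gains of the moved clusters. So the isometries may be replaced by any maps that do not increase distances between gravity centers of disjoint subsets of a cluster. This is the condition of gravitational consistency \cite[Definition 22]{KK22}. By (\ref{eq:ward}) such maps do not increase split gains. They do not increase radii either, because $\|\bx-\bmu(C)\|=(1-1/|C|)\|\bx-\bmu(C\setminus\{\bx\})\|$ when $|C|\ge2$. In particular, centric transformations and other linear contractions may be combined with the motion at no extra margin.

Two of our expressions have relatives in work on the semidefinite relaxation of $k$-means. The constant $2\sqrt2$ occurs in the sufficient separation $2\sqrt2(1+1/\sqrt m)$ stated in \cite{Awasthi} for equally large random samples from unit balls. The threshold of Theorem \ref{thm:two} has the same algebraic form as the necessary condition for exactness of the relaxation in \cite[Theorem 3.3]{Li}, where a spectral term stands in place of $D_{12}^2$. Those results concern one fixed data set. Ours concern the optimum itself, allow arbitrary cluster sizes and shapes, and draw their information from the optimality of an earlier position.

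The results have two limits. First, they are statements about the global optimum and say nothing about whether a given heuristic finds it. Second, when the supremum in (\ref{eq:c}) is determined by a large $J$, and in Theorem \ref{thm:dilation}, the counterexamples need many clusters and a high dimension. We have not determined the best constants in these cases for fixed small $k\ge3$ or fixed small $m$.

\section{Conclusions}

We determined all pairs of a multiplicative and an additive margin under which rigid motions of clusters preserve the global $k$-means optimum for every $k$ and every dimension. The additive margin $4R$ of \cite{KK22} can be lowered to $(2+\sqrt2)R$. For $k\ge3$ in dimension at least two it cannot be lowered further. If the margin is created by a dilation, $2\sqrt2R$ suffices, and this is best possible over all $k$ and $m$. These gains come from a specific property of $k$-means, namely that in an optimal partition no split gains more than any merge costs. For the general class $\mathcal F$ the original margin $4R$ is already optimal.

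\end{document}
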